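\documentclass[a4paper,oneside]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normpl}[1]{\|#1\|_{\mathrm{PL}}}
\newcommand{\bx}{\mathrm{box}}

\begin{document}

\title{\bfseries Cubes and cross-polytopes as trust regions:\\
the oracle cost of stronger mixed-integer criticality}
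\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential mixed-integer linearization replaces Euclidean projections by linear minimization over $\ell_1$ or $\ell_\infty$ trust regions, and seeks points that are critical for some unspecified stepsize $\gamma>0$.
We determine how large a stepsize can be guaranteed when a compact feasible set is accessed only through such subproblems, with arbitrary costs, centers and radii.
Consider $d$ real variables, an $L$-Lipschitz gradient, $\eta=\gamma L\in[1/(4d),1/2]$, and a tolerance of $\eta^2/64$ times a given bound on the initial optimality gap.
The logarithm of the optimal number of calls is $\frac d2\log(\eta d)+O(d)$ for $\ell_1$-balls.
Up to an additive $O(\log d)$, it is $\Theta(\eta d\sqrt{\log(1/\eta)})$ for $\ell_\infty$-balls and $\Theta(\eta d)$ for axis-parallel boxes.
Polynomially many calls thus reach stepsizes of order $1/(dL)$, $\sqrt{\log d}/(dL)$ and $(\log d)/(dL)$, respectively, and of no larger order.
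The upper bounds are deterministic. The lower bounds hold for randomized methods, on least-norm problems that one mixed-integer quadratic step solves globally.

\medskip\noindent\textbf{AMS MSC.} 65K05, 90C11, 90C30, 90C60.
\end{abstract}

\tableofcontents

\section{Introduction}

Local methods for mixed-integer nonlinear programs give up global optimality in return for cheaper subproblems.
Their merit therefore depends on the strength of the optimality condition they can still enforce.
De~Marchi \cite{dm} proposed such a method for problems of the form
\begin{equation}\tag{P}\label{eq:P}
	\operatorname{minimize}\quad f(x)\qquad\text{over}\quad x=(u,z)\in\XX:=\bar\XX\cap(\R^d\times\Z^m),
\end{equation}
where $\bar\XX$ is a convex polyhedron.
A projected gradient step for \eqref{eq:P} requires a mixed-integer quadratic program (MIQP).
The method of \cite{dm} minimizes instead the linearized objective over an $\ell_1$ or $\ell_\infty$ trust region on $u$.
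This is a mixed-integer linear program (MILP), whose solver is used as a black box.
We ask how much is lost in this exchange, and whether a better use of the same black box could recover it.

Throughout, $\norm{\cdot}$ is the Euclidean norm, $\log$ is the natural logarithm, and we assume that
\begin{enumerate}[label=(A\arabic*)]
	\item\label{A1} $f(u,z)=f_1(u)+\ip{f_2}{z}$, with $\nabla f_1$ being $L$-Lipschitz continuous on $\R^d$;
	\item\label{A2} $\XX$ is compact;
	\item\label{A3} a point $x^0\in\XX$ and a positive bound $F\ge f(x^0)-\min_\XX f$ are given.
\end{enumerate}
These conditions imply the blanket assumptions of \cite{dm}, so our lower bounds apply to the problem class considered there.

On a nonconvex set, being a fixed point of the projected gradient map becomes more restrictive as the stepsize $\gamma$ grows, and it remains necessary for global optimality up to $\gamma=1/L$ \cite{be,tsp}.
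The critical points of \cite{dm} are exactly such fixed points for \emph{some} $\gamma>0$, once distances are measured in $u$ only (Lemma~\ref{lem:equiv}).
The final remarks of \cite{dm} invite the study of stronger optimality concepts, and the stepsize offers a scale on which to measure them.
With MIQP subproblems, the whole range $\gamma\le1/L$ is accessible, to tolerance $\varepsilon$, in $F/\varepsilon+1$ calls.
We determine how far the trust region subproblems can go.

\paragraph*{Related Work}
Trust region linearization over nonconvex unions of polyhedra has been studied for complementarity constraints \cite{klmm,nl} and for \eqref{eq:P} and its nonlinearly constrained extension \cite{dm,dm2}, with a focus on convergence to stationary or critical points.
Recent lower bounds for linear minimization oracles \cite{gl,pok} and projection oracles \cite{hmt} concern convex feasible sets.
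There, exact criticality does not depend on $\gamma$, and approximate projection reduces polynomially to linear minimization \cite{gls}.
The closest mixed-integer result that we know is the example of Hijazi, Bonami and Ouorou \cite{hbo}, on which outer approximation of a ball needs exponentially many iterations.
It concerns one method and global solution, whereas we treat all methods in the oracle model and a first-order condition.
We know of no earlier bounds on the attainable stepsize in this model.

Several tools are borrowed.
Hiding a point from an oracle by a volume argument goes back to work on volume and radii \cite{el,bf,bgk}.
Secant approximation of a quadratic on boxes is standard in global optimization \cite{vav,dp}.
Coverings that exchange one norm for another appear in lattice algorithms \cite{ehn}, and the families of sign vectors we use are those of \cite{ks}.
Plain covering numbers of the ball by cubes \cite{sch} would suggest the exponent $\eta d\log(1/\eta)$ for $\ell_\infty$ trust regions, where $\eta=\gamma L$.
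The true exponent is smaller, because the cost vector can be used to cut the cube.

\paragraph*{Contributions and Outline}
Section~\ref{sec:concepts} introduces the optimality measure and the oracle model.
Section~\ref{sec:lower} develops lower bounds for randomized methods, and Section~\ref{sec:upper} matches them with a deterministic one.
For $\eta\in[1/(4d),1/2]$ and tolerance $\varepsilon=\eta^2F/64$, the main result, Theorem~\ref{thm:main}, gives the following picture.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
	trust regions & logarithm of the number of calls & largest order of $\gamma L$ at polynomial cost\\\hline
	$\ell_1$-balls & $\frac d2\log(\eta d)\pm O(d)$ & $1/d$\\
	$\ell_\infty$-balls & $\Theta\bigl(\eta d\sqrt{\log(1/\eta)}\bigr)\pm O(\log d)$ & $\sqrt{\log d}\,/d$\\
	axis-parallel boxes & $\Theta(\eta d)\pm O(\log d)$ & $(\log d)/d$
\end{tabular}
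\end{center}
We also show that the algorithm of \cite{dm} attains $\gamma L$ of order $1/d$ when its radius is reset to a bound on the diameter of $\XX$ at each iteration.
Within this model, its guarantee can be improved at polynomial cost by at most a constant factor for $\ell_1$, and by a factor of order exactly $\sqrt{\log d}$ for $\ell_\infty$.

\section{Optimality Concepts and Oracles}\label{sec:concepts}

We first place the criticality notion of \cite{dm} on the scale of stepsizes, and then specify what a method may ask about $\XX$.

\subsection{From radii to stepsizes}

We write $x=(u,z)$ and $x'=(u',z')$, and call the polytope $\XX_z:=\{u\mid(u,z)\in\XX\}$ the \emph{fiber} over $z$.
Given a norm $\normpl{\cdot}$ on $\R^d$, the partially localized criticality measure of \cite{dm} is
\[
	\Psi(x;\Delta):=\max\{\ip{\nabla f(x)}{x-x'}\mid x'\in\XX,\ \normpl{u'-u}\le\Delta\},
\]
and $x\in\XX$ is \emph{critical} if $\Psi(x;\Delta)=0$ for some $\Delta>0$.
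Its proximal counterpart is
\begin{equation}\label{eq:G}
	G_\gamma(x):=\max_{x'\in\XX}\Bigl\{\ip{\nabla f(x)}{x-x'}-\frac1{2\gamma}\norm{u'-u}^2\Bigr\}\ \ge\ 0 .
\end{equation}
This is the gap between $f$ and its forward-backward envelope \cite{tsp}, except that $z$ is not penalized.

\begin{definition}
	Given $\varepsilon\ge0$ and $\gamma>0$, a point $x\in\XX$ is \emph{$(\varepsilon,\gamma)$-critical} if $G_\gamma(x)\le\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:equiv}
	A point $x\in\XX$ is critical if and only if it is $(0,\gamma)$-critical for some $\gamma>0$.
\end{lemma}
\begin{proof}
	Let $\Psi(x;\Delta)=0$.
	The linear term in \eqref{eq:G} is bounded on $\XX$ and can be positive only where $\normpl{u'-u}>\Delta$.
	Hence $G_\gamma(x)=0$ for small $\gamma$.

	Conversely, let $G_\gamma(x)=0$.
	There are finitely many nonempty fibers, so it suffices to show, for each $z'$, that $\ip{\nabla f(x)}{x-x'}\le0$ for all $u'\in\XX_{z'}$ near $u$.
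	This is vacuous if $u\notin\XX_{z'}$.
	Otherwise, testing $(u,z')$ in \eqref{eq:G} gives $\ip{f_2}{z-z'}\le0$.
	If the inequality is strict, the claim follows by continuity.
	If not, test $(u+s(u'-u),z')$ and let $s\downarrow0$.
\end{proof}

The stepsize controls how much better a nearby point can be.
For convex $f$, for instance, an $(\varepsilon,\gamma)$-critical point satisfies $f(x)\le f(x')+\varepsilon+\norm{u'-u}^2/(2\gamma)$ for all $x'\in\XX$.
In general, \ref{A1} yields
\begin{equation}\label{eq:descent}
	f(x')\le f(x)+\ip{\nabla f(x)}{x'-x}+\frac L2\norm{u'-u}^2 .
\end{equation}
For $\gamma\le1/L$, moving to a maximizer in \eqref{eq:G} therefore lowers $f$ by at least $G_\gamma(x)$.
Consequently, global minimizers are $(0,1/L)$-critical, and $F/\varepsilon+1$ MIQPs suffice to find an $(\varepsilon,1/L)$-critical point.

\subsection{Trust region oracles}

Let $\TT_1$, $\TT_\infty$ and $\TT_\bx$ denote the families of all $\ell_1$-balls, $\ell_\infty$-balls and axis-parallel boxes in $\R^d$, taken compact and with nonempty interior.
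Boxes account for diagonal rescaling of the $\ell_\infty$-norm.

A \emph{$\TT$-oracle} receives any cost $c\in\R^{d+m}$ and any $T\in\TT$, and returns a solution of
\begin{equation}\label{eq:oracle}
	\operatorname{minimize}\quad\ip cx\qquad\text{over}\quad x=(u,z)\in\XX,\quad u\in T,
\end{equation}
or reports that it is infeasible.
The cost need not be a gradient, nor the center feasible.
The oracle chooses among multiple solutions.
A \emph{method} knows $f$, $x^0$, $L$, $F$, $\gamma$ and $\varepsilon$, has unlimited computing power, and learns about $\XX$ only from the oracle.

\begin{definition}\label{def:N}
	Fix $d,L,F,\gamma,\varepsilon$.
	The complexity $N_\TT$ is the least $N$ for which some randomized method makes at most $N$ calls and returns an $(\varepsilon,\gamma)$-critical point with probability at least $2/3$, for every $m$, every instance satisfying \ref{A1}--\ref{A3}, and every $\TT$-oracle for it.
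	We write $N_1$, $N_\infty$, $N_\bx$ for the three families.
\end{definition}

From here through Section~\ref{sec:analysis} we assume $d\ge3$ and $\eta:=\gamma L\in(0,1/2]$.

\section{Lower Bounds}\label{sec:lower}

We hide the solution of a least-norm problem inside a ring of feasible points.
The ring is worse for the quadratic objective, but it competes with the solution for every linear cost.
A call can then discover the solution only if a certain cut of its trust region fits inside the ring.

\subsection{Hard instances}

We work first with $L=1$, $\gamma=\eta$ and $f(u,z)=\frac12\norm u^2$.
Let $n:=d-1$, write $u=(v,t)\in\R^n\times\R$, and set
\[
	\delta:=\frac\eta2,\qquad R:=2\sqrt\eta,\qquad\lambda(t):=\frac{1+\delta-t}{2\delta},\qquad W:=[-3,3]^n\times[1-\delta,1+\delta].
\]
Let $A:=\{a\in(R/\sqrt n)\Z^n\mid R\le\norm a\le2R\}$, and let $U$ be the union of the \emph{pieces}
\[
	U_0:=\{(v,t)\in W\mid t\ge1\},\qquad
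	U_a:=\{(v,t)\in W\mid a_iv_i\ge\lambda(t)a_i^2\ \ \forall i\}\quad(a\in A).
\]
The starting point is $u^0:=(0,1)$.
For $q\in\R^n$ put $p_q:=(\delta q,1-\delta)$.
The hidden solution will be $p_q$ for some $\norm q\le1$.
Finally, let
\[
	\Lambda:=\frac{2R}\delta=\frac8{\sqrt\eta},\qquad g(u,u'):=\ip u{u-u'}-\frac1{2\eta}\norm{u-u'}^2 .
\]

\begin{lemma}[geometry]\label{lem:geometry}
	The following hold.
	\begin{enumerate}[label=(\roman*)]
		\item\label{g1} If $\norm q=\Lambda$, then $p_q\in U$.
		\item\label{g2} Every $u\in U$ has $\norm u\ge1$. If $\norm q\le1$, then $0<\frac12-\frac12\norm{p_q}^2\le\eta/2$.
		\item\label{g3} If $\norm q\le1$, then for every $u\in U$ some $u'\in U\cup\{p_q\}$ has $g(u,u')>\eta^3/128$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	For \ref{g1}, the vector $v=\delta q$ has norm $2R<3$.
	Round its entries toward zero to get $a\in(R/\sqrt n)\Z^n$.
	Then $\norm{v-a}\le R$, so $a\in A$.
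	Since $a_iv_i\ge a_i^2$ and $\lambda(1-\delta)=1$, we have $p_q\in U_a$.

	Next, a point $u=(v,t)\in U$ with $t<1$ lies in some $U_a$ with $a\in A$, and has $\lambda:=\lambda(t)>1/2$. Hence
	\begin{equation}\label{eq:ring}
		\norm v^2\ge\lambda^2R^2=8\delta\lambda^2\ge4\delta\lambda\ge2\delta=\eta .
	\end{equation}
	It follows that $\norm u^2\ge2\delta+(1-\delta)^2>1$, while $\norm u\ge1$ is clear for $t\ge1$.
	Together with $(1-\delta)^2\le\norm{p_q}^2\le\delta^2+(1-\delta)^2<1$, this proves \ref{g2}.

	For \ref{g3}, let first $t<1$ and $u\in U_a$.
	The point $\bar u:=(0,1+\delta)$ belongs to $U_a$, and $u-\bar u=(v,-2\delta\lambda)$.
	By \eqref{eq:ring}, $\ip u{u-\bar u}\ge\norm v^2-2\delta\lambda\ge\norm v^2/2$ and $\norm{u-\bar u}^2\le2\norm v^2$.
	Thus $u':=u+\frac\eta4(\bar u-u)\in U_a$ gives
	\[
		g(u,u')\ge\frac\eta8\norm v^2-\frac\eta{16}\norm v^2\ge\frac{\eta^2}{16}.
	\]
	Now let $t\ge1$, so that $u\in U_0$, and put $h:=u-u^0$.
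	Since $\ip uh\ge\norm h^2$, the point $u':=u-\eta h\in U_0$ gives $g(u,u')\ge\eta\norm h^2/2$.
	This suffices if $\norm h>\eta/8$.
	Otherwise put $w:=u^0-p_q$, which has $\norm w\le\sqrt2\delta\le3\eta/4$. Then
	\[
		g(u,p_q)=(t-1)+\delta+\norm h^2+\ip hw-\frac{\norm{h+w}^2}{2\eta}
		\ge\frac\eta2-\frac{3\eta}{64}-\frac{49\eta}{128}=\frac{9\eta}{128}.\qedhere
	\]
\end{proof}

We now encode the pieces by binary labels, with enough redundancy that costs on $z$ do not help.
Let $m:=4db$ for an integer $b\ge2$, and view $z\in\{0,1\}^m$ as $4d$ blocks of length $b$.
The points of $A$ correspond to integer vectors of $\ell_1$-norm at most $2n$, so $|A|\le2^n\binom{3n}n\le16^n$.
We can thus fix a surjection $\{0,1\}^{4d}\to\{0\}\cup A$ that sends $0$ to $0$.
Let $\pi(z)$ be its value on the vector of block parities of $z$.
For $\norm q\le1$ and $\sigma\in\{0,1\}^m\setminus\{0\}$ define
\[
	\XX^\circ:=\bigcup_{z\in\{0,1\}^m}U_{\pi(z)}\times\{z\},\qquad
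	\XX^{q,\sigma}:=\{(u,z)\in\XX^\circ\mid z\ne\sigma\}\cup\{(p_q,\sigma)\}.
\]
All fibers are polytopes and all labels are vertices of the unit cube.
Hence each of these sets has the form required in \eqref{eq:P}, with its convex hull as $\bar\XX$.
Each contains $x^0:=(u^0,0)$.

Every piece has several labels, so $\XX^{q,\sigma}$ projects onto $U\cup\{p_q\}$.
By Lemma~\ref{lem:geometry}, the initial gap is at most $\eta/2$, and the global minimizer $(p_q,\sigma)$ is the only $(\eta^3/128,\eta)$-critical point.
Moreover, $g(u^0,u')\le(1-\norm{u'}^2)/2\le0$ for $u'\in U$, while $g(u^0,p_q)>0$.
So a single MIQP \eqref{eq:G} at $x^0$ returns the global minimizer.

\subsection{Reduction to caps}

\begin{definition}
	A \emph{$\TT$-cap} is a set of the form $Q=\{q\in\R^n\mid p_q\in T,\ \ip cq\le\beta\}$, with $T\in\TT$, $c\in\R^n$ and $\beta\in\R$, that is contained in $\{q\mid\norm q\le\Lambda\}$. The choice $c=0$ is allowed.
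\end{definition}

\begin{proposition}\label{prop:reduction}
	Let $\TT$ be a family of compact convex sets that is invariant under dilations, and let $0<\varepsilon\le\eta^2F/64$.
	Suppose that a random vector $q$ with $\norm q\le1$ lies in each $\TT$-cap with probability at most $\mu>0$.
	Then $N_\TT\ge1/(4\mu)$.
	This remains true if a call may instead reveal the whole fiber over a chosen $z$.
\end{proposition}
\begin{proof}
	Dilate $u$ by a factor $s$ and use the objective $\frac L2\norm u^2$.
	This multiplies the optimality gap and the measure \eqref{eq:G}, at fixed $\eta$, by $Ls^2$.
	Choosing $Ls^2=2F/\eta$ reduces the claim to $L=1$, $F=\eta/2$ and $\varepsilon\le\eta^3/128$.
	We may also assume $\mu\le1$.
	Take $b:=\lceil\log_2((8d+2)/\mu)\rceil$, and draw $\sigma$ uniformly from the nonzero labels, independently of $q$.

	Fix an oracle for $\XX^\circ$, whose replies we call \emph{reference answers}.
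	The oracle for $\XX^{q,\sigma}$ gives the reference answer whenever it is correct, and any correct answer otherwise.
	We claim that, for a fixed query, the reference answer is incorrect with probability at most $2\mu$.
	For a fiber query it is incorrect only if $z=\sigma$, which has probability at most $2^{1-m}\le\mu$.
	So consider a query \eqref{eq:oracle} with $c=(c_u,c_z)$.

	In each block fix a binary string of least cost under $c_z$.
	Flipping a bit whose cost is smallest in absolute value gives a string of the opposite parity, which is cheapest among all remaining strings.
	Call $\sigma$ \emph{typical} if it differs from the fixed string in every block and is not the label of the reference answer.
	Then $\sigma$ is typical except with probability at most $(4d+1)2^{1-b}\le\mu$.
	For typical $\sigma$, every parity vector, and hence every piece, has a label that costs no more than $\sigma$.

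	Let $\beta:=\min\{\ip{c_u}u\mid u\in U\cap T\}$, with $\min\emptyset=\infty$, and $P:=\{u\in T\mid\ip{c_u}u<\beta\}$.
	Suppose that $\sigma$ is typical and $p_q\notin P$.
	If $U\cap T=\emptyset$, then $P=T$ and both subproblems are infeasible.
	Otherwise, the reference answer belongs to $\XX^{q,\sigma}$ and, by the previous paragraph, costs at most $\beta+\ip{c_z}\sigma$.
	The only new point $(p_q,\sigma)$ violates the trust region or costs at least that much.
	In both cases the reference answer is correct.

	The set $\{q\mid p_q\in P\}$ is convex.
	Since $P\cap U=\emptyset$, it misses the sphere of radius $\Lambda$ by Lemma~\ref{lem:geometry}\ref{g1}.
	If it meets the unit ball, it therefore lies inside that sphere, and its closure is a $\TT$-cap.
	Thus $p_q\in P$ with probability at most $\mu$, which proves the claim.

	Now fix the random choices of a method that makes at most $N$ calls, and run it on $\XX^\circ$.
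	Its queries and output do not depend on $(q,\sigma)$.
	Except with probability $2\mu N$, the run on $\XX^{q,\sigma}$ is identical, and then it succeeds only if the output has label $\sigma$.
	Averaging over the random choices gives $2/3\le2\mu N+2^{1-m}\le2\mu N+1/6$.
\end{proof}

Fiber queries cover the refinement steps of \cite[Remark~3.1]{dm}, in which the integer variables are fixed and a continuous problem is solved.

\subsection{Measure of caps}

It remains to choose the distribution of $q$.
For $\ell_1$-balls a volume estimate is enough.

\begin{lemma}[cross-polytopes]\label{lem:l1}
	Let $\TT$ consist of all invertible affine images of the $\ell_1$-ball.
	A uniform point of the unit ball of $\R^n$ lies in each $\TT$-cap with probability at most $4(174/\sqrt{\eta n})^n$.
\end{lemma}
\begin{proof}
	Given a hyperplane, a $k$-simplex can be divided into at most $2^k$ simplices of dimension $k$, each lying on one closed side of it.
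	Indeed, if two vertices lie strictly on opposite sides, split the simplex at the point where their edge meets the hyperplane.
	Both parts have one more vertex on the hyperplane, so the process ends after at most $k$ rounds.

	Each $T\in\TT$ is a union of $2^d$ simplices.
	Dividing them along $t=1-\delta$ shows that $\{q\mid p_q\in T\}$ is a union of at most $4^d$ simplices.
	After a further division along $\ip cq=\beta$ if $c\neq0$, the cap is, up to a null set, a union of at most $4\cdot8^n$ simplices of dimension $n$.
	Their edges have length at most $2\Lambda$, so each has volume at most $(2\Lambda)^n/n!$ by Hadamard's inequality.
	The unit ball has volume at least $(2/\sqrt n)^n$, and $n!\ge(n/e)^n$.
	The probability is thus at most $4(8e\Lambda/\sqrt n)^n$, and $64e<174$.
\end{proof}

For boxes we use sparse vectors.
Let $\xi_{\nu,k}$ be uniform among the vectors in $\{-1,0,1\}^\nu$ with exactly $k$ nonzero entries.
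For every index set $I$ with $|I|\le\nu/2$,
\begin{equation}\label{eq:signs}
	\Pr[\text{all negative entries of $\xi_{\nu,k}$ have their index in }I]\le(3/4)^k .
\end{equation}
Indeed, let $w_i:=1$ for $i\in I$ and $w_i:=1/2$ otherwise.
The probability is the average of $\prod_{i\in J}w_i$ over all $k$-subsets $J$, which is at most $(\sum_iw_i/\nu)^k$ by Maclaurin's inequality.

\begin{lemma}[boxes]\label{lem:box}
	Let $k:=\lfloor\eta n/128\rfloor\ge1$.
	The vector $q:=\xi_{n,k}/\sqrt k$ lies in each $\TT_\bx$-cap with probability at most $(3/4)^k$.
\end{lemma}
\begin{proof}
	A nonempty cap is a box in $\R^n$ intersected with $\{q\mid\ip cq\le\beta\}$.
	Reflecting coordinates, we may assume $c\ge0$.
	The lower corner $\alpha$ of the box then belongs to the cap, so $\norm\alpha\le\Lambda$.
	Hence $I:=\{i\mid\alpha_i\le-1/\sqrt k\}$ has at most $k\Lambda^2\le n/2$ elements.
	If $q$ lies in the box, its negative entries are indexed in $I$, and \eqref{eq:signs} applies.
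\end{proof}

Cubes call for a vector with entries of two sizes.
A narrow cube must guess the positions of the few large entries.
A wide cube must guess the signs of the many small ones, since otherwise its cap reaches the ring.

\begin{lemma}[cubes]\label{lem:cube}
	Let $\nu:=\lfloor n/2\rfloor$, $j:=\lceil\sqrt{\log(1/\eta)}\rceil$ and $k:=\lfloor\eta\nu/(2^{14}j)\rfloor$, and suppose $k\ge1$.
	There is a random unit vector that lies in each $\TT_\infty$-cap with probability at most $\eta^k$.
\end{lemma}
\begin{proof}
	Since $j\eta\le2$, we have $4j^2k\le\nu/4$.
	Set $\theta:=1/\sqrt{8j^2k}$ and
	\[
		q:=(\theta\,\xi_{\nu,4j^2k},\ 2j\theta\,\zeta),
	\]
	where $\zeta$ is independent and uniform among the vectors in $\{0,1\}^{n-\nu}$ with $k$ ones.
	Both parts of $q$ have squared norm $1/2$.
	A nonempty cap has the form
	\[
		Q=\prod_{i=1}^n[\alpha_i,\alpha_i+w]\cap\{q\mid\ip cq\le\beta\}.
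	\]
	If $w<2j\theta$, at most one value of $\zeta$ is compatible with $q\in Q$.
	The probability is then at most $\binom{n-\nu}k^{-1}\le(k/\nu)^k\le\eta^k$.

	Let $w\ge2j\theta$, and suppose that $Q$ contains a possible value $\hat q$ of $q$.
	Reflecting coordinates, we may assume $c_i\ge0$ for $i\le\nu$.
	We claim that $I:=\{i\le\nu\mid\alpha_i\le-\theta\}$ has at most $\nu/2$ elements.
	Otherwise, at least $\nu/4$ indices $i\in I$ have $\hat q_i=0$.
	Among them choose $\lfloor\nu/(8j)\rfloor\ge\nu/(16j)$ disjoint groups of $j+1$ indices each.
	In each group let $i$ be an index with the smallest $c_i$.
	The interval $[\alpha_i,\alpha_i+w]$ contains $0$ and has length at least $2j\theta$, so it contains $j\theta$ or $-j\theta$.
	Move $\hat q_i$ to that value, and move the other $j$ entries of the group to $-\theta$.

	The new point stays in the cube.
	Each group changes $\ip c{\hat q}$ by at most $j\theta c_i-j\theta c_i=0$, so the new point lies in $Q$.
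	But its squared norm is at least
	\[
		\frac\nu{16j}\,j^2\theta^2=\frac\nu{128jk}\ge\frac{128}\eta>\Lambda^2,
	\]
	a contradiction.
	Thus $|I|\le\nu/2$, and \eqref{eq:signs} bounds the probability by $(3/4)^{4j^2k}\le e^{-j^2k}\le\eta^k$.
\end{proof}

\begin{remark}[size of the instances]\label{rem:size}
	In all three lemmas $\log(1/\mu)\le O(d\log d)$, so $m=O(d^2\log d)$ binary variables suffice.
	The description of $\bar\XX$ may be exponentially long.
	This can be avoided if there are no fiber queries and the integer part of each cost equals $f_2=0$, as in the subproblems of \cite{dm}.
	Use one binary variable to select $U_0$, one to select $p_q$, and one for each coordinate $i$ and each of the $O(\sqrt n)$ values of $a_i$.
	The condition $R^2\le\norm a^2\le4R^2$ is linear in these variables, and the pieces are described by big-M constraints on $W$.
	This takes $O(d^{3/2})$ variables and constraints, with no additional real variables.

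	Labels then play no role in the proof of Proposition~\ref{prop:reduction}.
	Each reference answer is incorrect with probability at most $\mu$, and a fixed output equals $p_q$ with probability at most $\mu$, because every point of the unit ball lies in a cap.
	Hence at least $2/(3\mu)-1$ calls are still needed.
\end{remark}

\section{Matching Methods}\label{sec:upper}

We now give a deterministic method that attains these bounds, state the main result, and compare it with the algorithm of \cite{dm}.

\subsection{Algorithm}

The method replaces the quadratic term in \eqref{eq:descent} by affine overestimators, each valid on one trust region.

\begin{definition}
	A \emph{patch} is a pair $(T,\ell)$ with $T\in\TT$ and $\ell$ an affine function such that $\ell(h)\ge\norm h^2$ on $T$.
	A finite family $\PP$ of patches is an \emph{atlas} if every $h\in\R^d$ with $\norm h\le1$ has a patch $(T,\ell)\in\PP$ with
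	\[
		h\in T\qquad\text{and}\qquad\ell(h)\le\norm h^2+\frac1{4\eta}.
	\]
\end{definition}

\begin{algorithm}\label{alg}
	Given an atlas $\PP$ and $0<\varepsilon\le F$, set $x:=x^0$ and $\rho_i:=\sqrt{2^{i+2}\gamma\varepsilon}$ for $i=0,\dots,\lceil\log_2(F/\varepsilon)\rceil$.
	\begin{enumerate}
		\item For each $i$ and each $(T,\ell)\in\PP$, call the oracle to minimize
		\begin{equation}\label{eq:model}
			\ip{\nabla f(x)}{x'-x}+\frac{L\rho_i^2}2\,\ell\Bigl(\frac{u'-u}{\rho_i}\Bigr)
			\qquad\text{over}\quad x'\in\XX,\quad u'\in u+\rho_iT .
		\end{equation}
		\item If some answer $x'$ has $f(x')\le f(x)-\varepsilon/2$, set $x:=x'$ and go to Step~1. Otherwise return $x$.
	\end{enumerate}
\end{algorithm}

\subsection{Complexity analysis}\label{sec:analysis}

We abbreviate $S:=(2F/\varepsilon+1)(\log_2(F/\varepsilon)+2)$.

\begin{lemma}\label{lem:alg}
	Algorithm~\ref{alg} returns an $(\varepsilon,\gamma)$-critical point after at most $S|\PP|$ calls.
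\end{lemma}
\begin{proof}
	There are at most $2F/\varepsilon$ updates, which gives the count.
	It remains to show that an update occurs whenever $G_\gamma(x)>\varepsilon$.
	Let $\hat x=(\hat u,\hat z)$ attain the maximum in \eqref{eq:G}, and put $r:=\norm{\hat u-u}$.
	Since $L\le1/(2\gamma)$,
	\begin{equation}\label{eq:witness}
		\ip{\nabla f(x)}{\hat x-x}+\frac L2r^2<-\varepsilon-\frac{r^2}{4\gamma}.
	\end{equation}
	By \eqref{eq:descent} and $f(x)\le f(x^0)$, this implies $r^2\le4\gamma F$.
	So there is a smallest index $i$ with $\rho_i\ge r$, and it satisfies $\rho_i^2\le4\gamma\varepsilon+2r^2$.
	Take a patch for $h=(\hat u-u)/\rho_i$.
	Then $\hat x$ is feasible in \eqref{eq:model}, whose objective majorizes $f(x')-f(x)$ on its feasible set by \eqref{eq:descent}.
	Using \eqref{eq:witness} and $L/\eta=1/\gamma$, the answer $x'$ satisfies
	\[
		f(x')-f(x)<-\varepsilon-\frac{r^2}{4\gamma}+\frac{\rho_i^2}{8\gamma}\le-\frac\varepsilon2.\qedhere
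	\]
\end{proof}

The atlas for cubes mirrors Lemma~\ref{lem:cube}.
It enumerates the large entries of $h$, guesses the signs of the intermediate ones, and balances the two costs.

\begin{lemma}[small atlases]\label{lem:atlas}
	There are atlases with at most the following numbers of patches:
	\begin{enumerate}[label=(\roman*)]
		\item\label{a1} $(1+4\sqrt{\eta d})^d$ for $\TT_1$, and a single patch if $\eta d\le1/4$;
		\item\label{a2} $2d\exp\bigl(113\,\eta d\sqrt{\log(e/\eta)}\bigr)$ for $\TT_\infty$;
		\item\label{a3} $2d\exp(226\,\eta d)$ for $\TT_\bx$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	\ref{a1}
	Let $r:=1/(2\sqrt\eta)$.
	On the $\ell_1$-ball with center $y$ and radius $r$, the affine function $\ell(h):=\norm h^2-\norm{h-y}^2+r^2$ lies between $\norm h^2$ and $\norm h^2+1/(4\eta)$.
	The Euclidean unit ball is contained in the $\ell_1$-ball of radius $\sqrt d$.
	By the usual packing argument, the latter is covered by at most $(1+2\sqrt d/r)^d$ balls of radius $r$, and by one if $r\ge\sqrt d$.

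	\ref{a2}
	Put $\omega:=\sqrt{\log(e/\eta)}\in[1,1/\eta]$, $\tau:=\sqrt{\omega/(64\eta d)}$ and $\theta:=\tau/\omega\le\tau$.
	For $y\in\tau\Z^d$ and $s\in\{-1,1\}^d$, write $r_i(h):=s_i(h_i-y_i)$ and define
	\[
		T:=\{h\mid-\theta\le r_i(h)\le\tau\ \ \forall i\},\qquad
		\ell(h):=\norm h^2+\sum_{i=1}^d(r_i(h)+\theta)(\tau-r_i(h)).
	\]
	The set $T$ is a cube, and the quadratic terms in $\ell$ cancel, so $(T,\ell)$ is a patch.

	Given $\norm h\le1$, obtain $y$ by rounding the entries of $h$ toward zero.
	Let $s$ be any sign vector that agrees with the sign of $h_i$ whenever $|h_i|>\theta$.
	Then $h\in T$ and $|r_i(h)|\le|h_i|$, whence
	\[
		\ell(h)-\norm h^2\le d\theta\tau+\tau\norm h_1\le\frac1{64\eta}+\frac18\sqrt{\frac\omega\eta}\le\frac1{4\eta}.
	\]

	We count the vectors $y$ first.
	The integer vector $y/\tau$ has $\norm{y/\tau}_1\le\norm{y/\tau}^2\le\tau^{-2}$.
	Since $\sum_{j\in\Z^d}\eta^{\norm j_1}=\bigl(\frac{1+\eta}{1-\eta}\bigr)^d\le e^{4\eta d}$, there are at most $\eta^{-1/\tau^2}e^{4\eta d}\le e^{68\eta d\omega}$ of them.

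	The signs are prescribed on at most $k:=\lfloor\theta^{-2}\rfloor\le64\eta d\omega$ coordinates.
	A list of $2d\,2^k$ independent uniform sign vectors misses a given prescription with probability at most $e^{-2d}$.
	There are at most $3^d<e^{2d}$ prescriptions, so some list matches them all.
	Combining this list with all the vectors $y$ gives the bound, as $68+64\log2<113$.

	\ref{a3}
	If $\eta>1/16$, then $\omega<2$ and \ref{a2} applies.
	Otherwise let $b:=\lfloor1/(16\eta)\rfloor\ge1/(32\eta)$ and $\theta:=1/\sqrt{16\eta d}$.
	Partition the coordinates into $\lceil d/b\rceil$ blocks $B$ of size at most $b$.
	Given $\norm h\le1$, put $j_B:=\lfloor\norm{h_B}_\infty/\theta\rfloor$.
	Let $T$ be the box centered at $0$ with half-width $\theta(j_B+1)$ in block $B$.
	It contains $h$, and for $\ell$ we can take the constant
	\[
		\sum_B|B|\theta^2(j_B+1)^2\le\sum_B|B|\bigl(2\norm{h_B}_\infty^2+2\theta^2\bigr)\le2b+2d\theta^2\le\frac1{4\eta}.
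	\]
	Since $\sum_Bj_B\le\sum_Bj_B^2\le16\eta d$, at most $2^{\lceil d/b\rceil+16\eta d}\le2^{1+48\eta d}$ boxes occur.
\end{proof}

The two sides can now be combined.

\begin{theorem}\label{thm:main}
	There are absolute constants $c_0,C_0>0$ with the following property.
	Consider \eqref{eq:P} under \ref{A1}--\ref{A3}, with $d\ge3$, $\eta=\gamma L\in(0,1/2]$ and $0<\varepsilon\le\eta^2F/64$.
	Then the complexities of Definition~\ref{def:N} satisfy
	\[
	\renewcommand{\arraystretch}{1.4}
	\begin{array}{rcccl}
		c_0\,(c_0\eta d)^{(d-1)/2}&\le&N_1&\le&S\,(1+4\sqrt{\eta d})^d,\\
		c_0\,\eta\exp\bigl(c_0\eta d\sqrt{\log(1/\eta)}\bigr)&\le&N_\infty&\le&2dS\exp\bigl(C_0\eta d\sqrt{\log(1/\eta)}\bigr),\\
		c_0\exp(c_0\eta d)&\le&N_\bx&\le&2dS\exp(C_0\eta d),
	\end{array}
	\]
	and $N_1\le S$ if $\eta d\le1/4$.
	The upper bounds are attained deterministically and hold for all $0<\varepsilon\le F$.
	The lower bounds hold already for $f(u,z)=\frac L2\norm u^2$, and even if fiber queries are allowed.
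\end{theorem}
\begin{proof}
	The upper bounds follow from Lemmas~\ref{lem:alg} and~\ref{lem:atlas}, since $\log(e/\eta)\le3\log(1/\eta)$.
	For the lower bounds, apply Proposition~\ref{prop:reduction} with Lemmas~\ref{lem:l1}, \ref{lem:cube} and~\ref{lem:box}, taking $\mu=1$ whenever $k=0$.
	With $\nu$ and $j$ as in Lemma~\ref{lem:cube}, this gives
	\[
		N_1\ge\frac1{16}\Bigl(\frac{\sqrt{\eta n}}{174}\Bigr)^n,\qquad
		N_\infty\ge\frac\eta4\exp\Bigl(\frac{\eta\nu\log(1/\eta)}{2^{14}j}\Bigr),\qquad
		N_\bx\ge\frac3{16}\Bigl(\frac43\Bigr)^{\eta n/128}.
	\]
	It remains to use $n\ge d/2$, $\nu\ge d/4$ and $j\le3\sqrt{\log(1/\eta)}$.
\end{proof}

\begin{corollary}\label{cor:threshold}
	Let $d\to\infty$, with $\eta=\eta(d)\in[1/(4d),1/2]$ and $64/\eta^2\le F/\varepsilon\le d^{O(1)}$. Then
	\begin{enumerate}[label=(\roman*)]
		\item $N_1$ is polynomially bounded for $\eta=1/(4d)$, and is at least exponential in $d$ once $\eta d$ exceeds an absolute constant;
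		\item $N_\infty$ is polynomially bounded if and only if $\eta=O(\sqrt{\log d}\,/d)$;
		\item $N_\bx$ is polynomially bounded if and only if $\eta=O((\log d)/d)$.
	\end{enumerate}
\end{corollary}
\begin{proof}
	Both $S$ and $1/\eta$ are polynomially bounded, so (i) and (iii) are immediate.
	For (ii), the condition from Theorem~\ref{thm:main} is $\eta d\sqrt{\log(1/\eta)}=O(\log d)$.
	This condition and the one in (ii) each imply $\eta=O((\log d)/d)$, hence $\log(1/\eta)=\Theta(\log d)$, and then they are equivalent.
\end{proof}

\subsection{Comparison with sequential mixed-integer linearization}

Algorithm~3.1 of \cite{dm} has parameters $\varrho,\kappa\in(0,1)$ and $\kappa_m\in(0,1]$, and keeps a merit value $\phi$, initially $f(x^0)$.
At the current point $x$ and radius $\Delta$, it computes a maximizer $x^+$ in the definition of $\Psi:=\Psi(x;\Delta)$.
It returns $x$ if $\Psi\le\varepsilon$.
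Otherwise, if $\phi-f(x^+)<\varrho\Psi$, it rejects the step and retries with radius $\kappa\Delta$.
In the remaining case it moves to $x^+$ and replaces $\phi$ by $(1-\kappa_m)\phi+\kappa_mf(x^+)$.

We consider its variant with radius reset.
The argument below is a quantitative form of the usual one for such resets; cf.\ \cite{klmm}.%
\footnote{We avoid the inequality $\Psi(x;\Delta)\ge(\Delta/\Delta')\Psi(x;\Delta')$, $\Delta\le\Delta'$, stated for noncritical points in \cite[Lemma~2.7]{dm}, because it can fail without convexity.
For $f=-u$, feasible values $u\in[0,1]\cup\{3\}$ and current value $u=0$, one has $\Psi(x;2)=1$ and $\Psi(x;3)=3$.}

\begin{proposition}\label{prop:smil}
	Assume \ref{A1}--\ref{A3}, let $\varepsilon>0$, and scale the trust region norm so that $\norm u\le\normpl u\le\chi\norm u$ on $\R^d$.
	Suppose that each iteration starts from a radius $\bar\Delta>0$ with $\normpl{u-u'}\le\bar\Delta$ for all $x,x'\in\XX$.
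	Then the algorithm returns an $(\varepsilon,\gamma)$-critical point with $\gamma=(1-\varrho)\kappa^2/(\chi^2L)$, after at most
	\[
		\Bigl(1+\frac F{\kappa_m\varrho\varepsilon}\Bigr)
		\Bigl(2+\max\Bigl\{0,\ \frac12\log_{1/\kappa}\frac{L\bar\Delta^2}{2(1-\varrho)\varepsilon}\Bigr\}\Bigr)
	\]
	calls.
\end{proposition}
\begin{proof}
	The update preserves $\phi\ge f(x)$, and each accepted step lowers $\phi$ by at least $\kappa_m\varrho\varepsilon$.
	By \eqref{eq:descent}, $\phi-f(x^+)\ge\Psi(x;\Delta)-L\Delta^2/2$.
	Every rejected radius therefore satisfies
	\begin{equation}\label{eq:reject}
		\varepsilon<\Psi(x;\Delta)<\frac{L\Delta^2}{2(1-\varrho)}.
	\end{equation}
	These facts bound the number of iterations and of rejections per iteration, and give the count.

	Let $x$ be returned with radius $\Delta$, take $x'\in\XX$, and put $r:=\normpl{u'-u}\le\bar\Delta$.
	If $r\le\Delta$, then $\ip{\nabla f(x)}{x-x'}\le\varepsilon$.
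	Otherwise some radius in $[r,r/\kappa)$ was rejected in the last iteration, and \eqref{eq:reject} yields
	\[
		\ip{\nabla f(x)}{x-x'}\le\frac{Lr^2}{2(1-\varrho)\kappa^2}\le\frac{\norm{u'-u}^2}{2\gamma}.
	\]
	Hence $G_\gamma(x)\le\varepsilon$.
\end{proof}

Both $\ell_1$ and $\ell_\infty$ have $\chi=\sqrt d$.
With the values $\varrho=1/10$ and $\kappa=1/2$ used in \cite{dm}, the guarantee is $\gamma=9/(40dL)$.
The extra dependence on $\bar\Delta$ does not affect the comparison with Corollary~\ref{cor:threshold}, since our hard instances lie in a known box, for which $L\bar\Delta^2/F$ can be taken polynomial in $d$ in that range of $\eta$.
Thus this variant reaches the best order of stepsize that the $\ell_1$ oracle allows at polynomial cost.
For the $\ell_\infty$ oracle, Algorithm~\ref{alg} improves its guarantee by a factor of order $\sqrt{\log d}$, and no method gains more.

\section{Final remarks}

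Our lower bounds count oracle calls.
They do not restrict methods that inspect or reformulate the constraints.
They also leave open the constants in the exponents, the exact polynomial factors, and tolerances above $\eta^2F/64$.

The loss of a factor close to $d$ comes from the two customary norms, and can be avoided without leaving mixed-integer linear programming.
By \cite[Theorem~1.1]{bn}, some polytope between the Euclidean balls of radii $1$ and $2$ is the projection of a polyhedron with $O(d)$ variables and inequalities.
Such formulations are familiar in mixed-integer conic optimization \cite{van}.
Intersecting this polytope with its negative and rescaling gives a norm with $\chi=2$.
Proposition~\ref{prop:smil} then yields $\gamma=(1-\varrho)\kappa^2/(4L)$, with MILP subproblems that are larger by only $O(d)$ variables and constraints.
Whether the stronger guarantee repays these larger subproblems in applications is a question for numerical study.

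\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}
\small

\bibitem{bf} I.~B\'ar\'any and Z.~F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem{be} A.~Beck and Y.~C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem{bn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26, 2001.

\bibitem{bgk} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.

\bibitem{dm} A.~De~Marchi. Mixed-integer linearity in nonlinear optimization: a trust region approach. arXiv:2310.17285, 2023.

\bibitem{dm2} A.~De~Marchi. Affordable mixed-integer Lagrangian methods: optimality conditions and convergence analysis. arXiv:2406.12436, 2024.

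\bibitem{dp} A.~Del~Pia. On approximation algorithms for concave mixed-integer quadratic programming. \emph{Math. Program.}, 172, 2018.

\bibitem{ehn} F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier. Covering cubes and the closest vector problem. arXiv:1012.2289, 2010.

\bibitem{el} G.~Elekes. A geometric inequality and the complexity of computing volume. \emph{Discrete Comput. Geom.}, 1, 1986.

\bibitem{gl} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{hmt} H.~Hamaguchi, N.~Marumo, and A.~Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

\bibitem{hbo} H.~Hijazi, P.~Bonami, and A.~Ouorou. An outer-inner approximation for separable mixed-integer nonlinear programs. \emph{INFORMS J. Comput.}, 26, 2014.

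\bibitem{klmm} C.~Kirches, J.~Larson, S.~Leyffer, and P.~Manns. Sequential linearization method for bound-constrained mathematical programs with complementarity constraints. \emph{SIAM J. Optim.}, 32, 2022.

\bibitem{ks} D.~J. Kleitman and J.~Spencer. Families of $k$-independent sets. \emph{Discrete Math.}, 6, 1973.

\bibitem{nl} A.~Nurkanovi\'c and S.~Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835, 2025.

\bibitem{pok} S.~Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.

\bibitem{sch} C.~Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{J. Approx. Theory}, 40, 1984.

\bibitem{tsp} A.~Themelis, L.~Stella, and P.~Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. \emph{SIAM J. Optim.}, 28, 2018.

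\bibitem{vav} S.~A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.}, 57, 1992.

\bibitem{van} J.~P. Vielma, S.~Ahmed, and G.~L. Nemhauser. A lifted linear programming branch-and-bound algorithm for mixed-integer conic quadratic programs. \emph{INFORMS J. Comput.}, 20, 2008.

\end{thebibliography}

\end{document}
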